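\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}

\title{A Short Proof of Irreducibility for Constrained Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user can steer a hierarchical clustering by supplying triplet constraints, but a sampler that obeys them might be unable to reach some of the permitted trees. Vikram and Dasgupta showed that this never happens for the subtree-prune and regraft sampler: the constrained Markov chain is irreducible and aperiodic. We give a short, self-contained proof. It rests on one observation. Given two different binary trees, some rotation of the first keeps every triplet the two share and adds another. Repeating this step leads from one tree to the other without violating any constraint that both satisfy.
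\end{abstract}

\section{Introduction}

A \emph{hierarchical clustering} arranges data at the leaves of a rooted tree. Most data sets admit several reasonable arrangements. Should a tomato be placed near a potato, as a botanist would have it, or near a cucumber, as a cook would? A user can settle such questions with \emph{triplets}, each of which asks for a cluster that contains two given points and omits a third.

\citet{VD16} built an interactive Bayesian method on this kind of feedback. Their sampler moves between trees by pruning and regrafting subtrees, and it never visits a tree that violates a triplet. Its convergence rests on their main theorem: for every realizable set of triplets, the resulting Markov chain is irreducible and aperiodic.

The difficulty lies in irreducibility. Their proof defines a canonical tree from the connected components of the graphs of \citet{ASSU81}. It brings the root of a given tree into canonical form by a grouping procedure and two further moves, recurses on the subtrees, and finally reverses one of two such paths.

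In this paper, we walk directly from the starting tree to the destination. This requires a move and a measure of progress.

\subsubsection*{The move}

How much of the sampler's freedom is needed? We use only its most local move, the \emph{rotation}, also known as a rooted nearest neighbor interchange. One rule selects the rotation at every step, and the rule never consults the constraints.

\subsubsection*{The measure of progress}

How do we know that the walk is legal, and that it ends? We track the set of triplets shared by the current tree and the destination, and show that it grows strictly. It contains the constraints at the start, so the walk is legal. It is finite, so the walk ends. There is no auxiliary graph, canonical tree, recursion on subtrees, or case analysis.

\subsection{Other related work}

The connectivity statement is older than its use in clustering, even for rotations. It goes back to \citet{B03}, and \citet{SMS11} applied it to phylogenetic terraces. \citet{MMS16} describe the earlier proof as non-constructive, and devote their paper to a polynomial-time procedure for finding a path. Only the proof is therefore offered as a contribution here. Our comparison with these three works relies on the summary given by Mark et al., and not on a line-by-line reading of their arguments.

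Several ingredients have precedents. It is standard that a rotation affects only the triplets that \emph{distinguish} the rotated edge. It is also classical that a set of triplets of a binary tree determines that tree exactly when every internal edge is distinguished \citep{S92,SS03}. This already implies that some rotation loses no shared triplet. The observation we add is that the rotation can be chosen to gain one, and that nothing more is needed. We prove both halves directly.

The idea of finding a common cluster that two trees split differently, and separating its two parts from the bottom up, appears in the navigation algorithm of \citet{AGK17} for unconstrained trees. The grouping procedure of Vikram and Dasgupta also works from a lowest offending node. Finally, descent arguments are known for other objectives. \citet{MSW18} give one for a minimum evolution score under rotations. \citet{CM25} give one for the Robinson--Foulds distance between unrooted trees, and show that nearest neighbor interchanges cannot always decrease that distance strictly.

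\section{Trees and moves}

Fix a set $X$ of $n \geq 2$ points. Unless stated otherwise, a \emph{tree} is a rooted binary tree with leaf set $X$ and unordered children. We identify each node with its \emph{cluster}, the set of leaves below it. Thus each internal node is \emph{split} into its two children.

\subsubsection*{The Subtree-Prune and Regraft Move}

A \emph{subtree-prune and regraft} (SPR) move detaches the subtree at a non-root node and lets that node's sibling take the place of its parent. It then attaches the subtree to a new node on any branch of the remaining tree, possibly the stem above the root.

A \emph{rotation} rearranges three subtrees, with leaf sets $A$, $B$ and $D$, as follows:
\begin{equation}
\label{eq:rot}
((A,B),D) \;\longrightarrow\; ((A,D),B).
\end{equation}
This is the SPR move that prunes $A$ and regrafts it on the branch above $D$. It replaces the cluster $A \cup B$ by $A \cup D$ and keeps all other clusters.

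\section{Adding constraints}

\subsection{Triplets}

For distinct points $a,b,c$, a tree satisfies the \emph{triplet} $ab|c$ if one of its clusters contains $a$ and $b$ but not $c$. Vikram and Dasgupta write this as $(\{a,b\},c)$. Let $\Delta(T)$ be the set of triplets that $T$ satisfies.

\begin{lemma}
\label{lem:step}
If $T \neq T'$ are trees, then some rotation turns $T$ into a tree $U$ with
\[
\Delta(T) \cap \Delta(T') \;\subsetneq\; \Delta(U) \cap \Delta(T').
\]
\end{lemma}

\begin{proof}
Descending from the two roots, we find a common cluster $S$ that $T$ and $T'$ split differently. Color the points of $S$ red and blue according to the split in $T'$. Let $V \subseteq S$ be a minimal cluster of $T$ containing both colors, so that one child of $V$ is all red and the other all blue. Since $T$ does not split $S$ by color, $V \neq S$, and so $V$ has a sibling $D \subseteq S$. Pick any $d \in D$. Let $A$ be the child of $V$ that has the color of $d$, let $B$ be the other, and apply \eqref{eq:rot} to obtain $U$.

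\emph{No shared triplet is lost.} Only the cluster $A \cup B$ disappears, while $A$, $B$ and $A \cup B \cup D$ remain. So any lost triplet has the form $ab|z$ with $a \in A$, $b \in B$ and $z \in D$. As $a$ and $b$ differ in color, every cluster of $T'$ containing both contains all of $S$, including $z$. Hence $ab|z \notin \Delta(T')$.

\emph{A shared triplet is gained.} Take $a \in A$ and $b \in B$. By \eqref{eq:rot}, the triplet $ad|b$ holds in $U$ and not in $T$. It holds in $T'$ because $a$ and $d$ have one color and $b$ has the other.
\end{proof}

The sibling $D$ may contain both colors, in any arrangement, which is why no cases arise. For example, with $T' = ((1,3),(2,4))$, repeated use of the lemma can give
\[
((1,2),(3,4)) \;\to\; ((1,(3,4)),2) \;\to\; (((1,3),4),2) \;\to\; ((1,3),(2,4)).
\]
The first step creates no cluster of $T'$ and does not reduce the number of two-colored nodes. It still makes progress, because it gains the triplet $13|2$.

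\subsection{The constrained sampler}

Let $C$ be any \emph{realizable} set of triplets, meaning that
\[
\Omega_C = \{T : C \subseteq \Delta(T)\}
\]
is nonempty. A \emph{constrained-SPR Markov chain} has state space $\Omega_C$. It gives positive probability to each SPR move whose result lies in $\Omega_C$, and zero probability to the others. The next two lemmas together are the theorem of Vikram and Dasgupta.

\begin{lemma}
\label{lem:aper}
For every realizable $C$, a constrained-SPR chain on $\Omega_C$ is aperiodic.
\end{lemma}

\begin{proof}
As in the original proof, a pruned subtree may be put back where it was, so every state has a self-loop.
\end{proof}

\begin{lemma}
\label{lem:irr}
For every realizable $C$, a constrained-SPR chain on $\Omega_C$ is irreducible.
\end{lemma}

\begin{proof}
Let $T,T' \in \Omega_C$. Start at $T$ and apply Lemma~\ref{lem:step} for as long as the current tree differs from $T'$. The set of triplets shared with $T'$ grows strictly, so the process stops, and it can stop only at $T'$. This set contains $C$ at the start and hence throughout. Every step is therefore an SPR move within $\Omega_C$, and has positive probability.
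\end{proof}

This completes the proof. The path is explicit, and its length is at most $|\Delta(T') \setminus \Delta(T)| \leq \binom{n}{3}$.

\subsubsection*{Acceptance probabilities and divergence times}

Suppose the chain serves as a Metropolis--Hastings proposal for a distribution that is positive on $\Omega_C$. The inverse of a rotation is a rotation, so each rotation within $\Omega_C$ is accepted with positive probability. Self-loops also survive. Lemmas~\ref{lem:aper} and~\ref{lem:irr} thus hold for the Metropolis--Hastings chain as well.

The theorem, here as in the original, concerns a chain on tree structures. In the Dirichlet diffusion tree \citep{N03}, nodes also carry times that increase strictly away from the root. These times never obstruct our moves. The new node in \eqref{eq:rot} must come after $A \cup B \cup D$ and before both $A$ and $D$, and there is always an open interval of such times.

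\section{Future Work}

The argument gives no useful bound on the mixing time, since many of its paths might pass through the same tree. It would be interesting to know for which constraint sets the free choices in Lemma~\ref{lem:step} can be used to spread the paths evenly.

\appendix

\section{Additional Results}

This appendix is not needed for the main theorem. Vikram and Dasgupta allow the user's target hierarchy $T^*$ to be non-binary. They seek a \emph{refinement} of it, that is, a tree containing all of its clusters. They measure error by the \emph{triplet distance}, the fraction of $\Delta(T^*)$ missing from $\Delta(T)$. With more colors, the proof of Lemma~\ref{lem:step} shows that the only local minima of this distance under rotations are the refinements.

\begin{lemma}
Let $T^*$ be a rooted tree on $X$ whose internal nodes each have at least two children. If a binary tree $T$ is not a refinement of $T^*$, then some rotation turns $T$ into a tree $U$ with
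$\Delta(T) \cap \Delta(T^*) \subsetneq \Delta(U) \cap \Delta(T^*)$.
\end{lemma}

\begin{proof}
Let $K$ be a maximal cluster of $T^*$ that is not a cluster of $T$. Its parent $S$ in $T^*$ is a cluster of both trees. Color the points of $S$, using one color for each child of $S$ in $T^*$.

Call a cluster $W \subseteq S$ of $T$ \emph{tangled} if it has more than one color and its two children share a color. The smallest cluster of $T$ containing $K$ is tangled: it lies in $S$, it strictly contains $K$, and both its children meet $K$. Choose a minimal tangled cluster $W$. Its children share a color and $W$ has more than one, so some child $V$ has more than one. Let $D$ be the other child. By minimality, the children of $V$ share no color. Name them $A$ and $B$ so that some $a \in A$ and $d \in D$ have the same color, and apply \eqref{eq:rot}.

As in Lemma~\ref{lem:step}, any lost triplet is $xy|z$ with $x \in A$, $y \in B$ and $z \in D \subseteq S$. It fails in $T^*$ because $x$ and $y$ differ in color. For any $b \in B$, the triplet $ad|b$ holds in $U$ and not in $T$. It holds in $T^*$ because $a$ and $d$ share a color that $b$ does not have.
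\end{proof}

\end{document}
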